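# Distributed Nonsmooth Constrained Optimization with Polylogarithmic Communication by Recentering Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Nedić and Scaglione studied a network problem in which $N$ agents minimize $F(\sum_i f_i(x_i))$ subject to $\sum_i g_i(x_i)\preceq 0$. Every agent knows $F$, and only the composite cost and the constraints are required to be convex. Their method needs $F$ and the $f_i$ to be smooth, and it comes without a rate. We show that the problem can be solved with very little communication and no differentiability at all. If $F$ is Lipschitz and the local maps are bounded, an $\varepsilon$-solution can be found over a time-varying directed network with a number of one-bit exchanges that is polynomial in $N$, the number of coupled quantities and $\log(1/\varepsilon)$. The bound does not depend on the dimension of the local variables. We also show that common knowledge of $F$ is essential: if one agent holds $F$ privately, then $\Omega(\varepsilon^{-1/2})$ bits are needed, already for two agents and three coupled quantities. Local computation is unrestricted in both results.

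## I. Introduction

In demand response, resource allocation and regression with distributed features, agents with large private decision problems interact through a few totals. Building on [2], Chang, Nedić and Scaglione [1] modeled such systems by a cost $F(\sum_i f_i(x_i))$ and constraints $\sum_i g_i(x_i)\preceq0$. Their model does not ask $F$ or the $f_i$ to be convex, so Lagrangian decomposition does not apply to the cost. They proved that a primal-dual perturbation method converges asymptotically. It allows nonsmooth constraints, but it handles the cost through the chain rule and needs Lipschitz gradients. This paper asks how much communication the model requires when all smoothness is removed.

**Contributions:** We determine the communication complexity of the model up to a polynomial. With $M$ totals in the cost and $P$ constraints, a number of bits polynomial in $N$, $M+P$ and $\log(1/\varepsilon)$ suffices, whatever the local dimension (Theorem 1). The function $F$ may be nonconvex and nondifferentiable, and the $f_i$ may be discontinuous. No Slater point, strong convexity or doubly stochastic weights are used. The result becomes false, by an exponential margin, when $F$ is known to only one agent (Theorem 2).

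Certifying the minimum of a nonsmooth function can take as many subgradients as there are variables. We therefore approximate level sets from the inside. Because an agent knows $F$, one short message from each of the others reveals the whole slice of a level set along its own variable. Around a sufficiently central point, these slices and a few further points capture the optimum up to a polynomial dilation. The main difficulty is to find such a point without letting the dilation grow from one level to the next.

The result concerns communication only. The local work is exponential in $M+P$ and may be exponential in the local dimension. The degree of the polynomial is large, and we do not propose the method for implementation.

**Related works:** Aggregative costs that are smooth and strongly convex admit linearly convergent methods [3], also with affine coupled constraints [4] or quantized messages [5]. For separable costs with coupled constraints, recent results give an $O(1/k)$ dual rate on time-varying digraphs under strong convexity [6], and $O(1/\varepsilon)$ rounds for nonsmooth costs with affine constraints [7]. Bit complexities that are polylogarithmic in $1/\varepsilon$ are known for sums of convex functions and intersections of convex sets [8]–[10], but they are polynomial in the number of variables. For the nonsmooth class treated here, we know of no earlier bound that is both independent of the local dimension and subpolynomial in $1/\varepsilon$.

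Several tools are borrowed. Rounding convex bodies by cuts and inscribed simplices is classical [11]. Multiplicative weights were used for distributed convex feasibility in [12]. Our weight update is Cover's [13], analyzed as in [14] and [15]. The finite-difference subgradient is from [16]. The dimension count in Proposition 1 is a nonsmooth relative of Abelson's rank bound [17].

**Synopsis:** Section II states the problem and reviews the results we use. Section III describes the algorithm. Section IV gives the main theorems and their proofs, and Section V concludes. Three auxiliary proofs are in the appendices.

## II. Problem Formulation, Applications and Brief Review

### A. Problem Formulation

There are $N\ge2$ agents. Agent $i$ privately holds a nonempty convex set $\mathcal X_i\subseteq\mathbb R^K$ and maps $f_i:\mathcal X_i\to\mathbb R^M$ and $g_i:\mathcal X_i\to\mathbb R^P$. With $\mathcal X=\prod_i\mathcal X_i$ and $F:\mathbb R^M\to\mathbb R$, the problem is
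$$
F^\star=\inf_{x\in\mathcal X}\ \bar F(x)\triangleq F\Big(\sum_{i=1}^N f_i(x_i)\Big)\quad\text{s.t.}\quad\sum_{i=1}^N g_i(x_i)\preceq0. \tag{1}
$$
Throughout, (1) is feasible, and $\bar F$ and all components $g_{ip}$ are convex. For some $C\ge1$,
$$
\|f_i(x_i)\|_\infty\le C,\qquad \|g_i(x_i)\|_\infty\le C,\qquad |F(y)-F(y')|\le C\|y-y'\|_\infty . \tag{2}
$$
These conditions follow from the assumptions of [1]. For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a point $x\in\mathcal X$ with $\bar F(x)\le F^\star+\varepsilon$ and $\sum_i g_i(x_i)\preceq\varepsilon\mathbf 1$. Each agent has to output only its own block.

### B. Applications

The demand response and sparse regression problems of [1] have the form (1). Nonsmooth costs such as peak charges and absolute deviations are now allowed too.

For an example with nonconvex $F$, let the $h_{ij}$ be bounded convex functions and the $A_{ijl}$ positive semidefinite matrices. Consider the worst-case log-volume
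$$
\bar F(x)=\max_l\ \log\det\Big(I+\sum_i\sum_j e^{h_{ij}(x_i)}A_{ijl}\Big).
$$
Each determinant is a polynomial in the $e^{h_{ij}}$ with nonnegative coefficients, so $\bar F$ is convex. The outer function is a maximum of concave functions. The dimension $M$ does not depend on $K$ or on the number of indices $j$.

### C. Cutting Planes and Set Disjointness

If $F$ is convex and the $f_i$ are affine, a cutting-plane method can be applied to the $(M+P)$-dimensional dual. In general, dualizing replaces $F$ by its convex envelope and changes the optimal value. A primal cutting-plane method remains valid, but it works in dimension $NK$. We will use cuts only in an auxiliary space of dimension $N(M+P)$.

We rely on two published results.

**Fact 1** (Grünbaum [18]). *A half-space that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.*

**Fact 2** ([19], [20]). *Two parties hold sets $I_1,I_2\subseteq\{1,\dots,n\}$ with $|I_1\cap I_2|\le1$. Deciding with probability at least $2/3$ whether the sets intersect requires $\Omega(n)$ bits of communication.*

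## III. Proposed Recentering Algorithm

### A. Local Preprocessing

By (2), $\bar F$ varies by at most $2NC^2$ on $\mathcal X$. Put $\omega=(2NC^2+1)/\varepsilon$. Then any point whose value is within $\varepsilon$ of the infimum of
$$
\bar F(x)+\omega\max\Big\{0,\ \max_p\sum_i g_{ip}(x_i)\Big\}
$$
is an $\varepsilon$-solution. This function is convex. It has the form of $\bar F$, with local maps $(f_i,g_i)$ and an outer function with Lipschitz constant $C+\omega$. Rescaling replaces $\ln(1/\varepsilon)$ by $O(\ln(4NC/\varepsilon))$. Hence we may assume $P=0$ and $C=1$, and it suffices to reach the value $F^\star+7\varepsilon$.

Divide $[-1,1]^M$ into $n+1=\lceil2N/\varepsilon\rceil^M$ equal cubes. For each cube that meets $f_i(\mathcal X_i)$, agent $i$ picks one preimage, repeating points until it has $n+1$. It maps the vertices of the simplex $\mathcal S=\{u\in\mathbb R^n:u\succeq0,\ \mathbf 1^Tu\le1\}$ to these points and extends the map affinely.

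We keep the name $f_i$ for the composed map and write $\Phi(x)=F(\sum_i f_i(x_i))$ for $x\in\mathcal S^N$. The function $\Phi$ is convex and varies by at most $2N$. At some tuple of vertices it is at most $F^\star+2\varepsilon$.

Let $\mathcal S_a$ be the set of points whose Euclidean $a$-ball lies in $\mathcal S$, and let $\Omega_a=\mathcal S_a^N$. Move each vertex a fraction $\varepsilon/(2N)$ of the way to the barycenter, and call the results $v_0,\dots,v_n$. They lie in $\mathcal S_{8\rho}$, where $\rho=\varepsilon/(16N(n+1)^2)$. By convexity there is a point, unknown to the agents,
$$
x^\star\in\{v_0,\dots,v_n\}^N\subset\Omega_{8\rho}\quad\text{with}\quad \Phi(x^\star)\le F^\star+3\varepsilon. \tag{3}
$$
On $\Omega_\rho$, all subgradients of $\Phi$ have norm at most $L=2N/\rho$.

### B. Frames

Agent $i$ stores block $i$ of every vector in $\mathbb R^{Nn}$ that occurs below. To *announce* a number is to send a rounded value of it to everyone. Inner products and values of $\Phi$ can be estimated from announcements. Quantities determined by announcements are *public*, and all agents compute them in the same way. We write $(q,b_{-i})$ for $b$ with block $i$ replaced by $q$.

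The following property takes the place of the chain rule. It is proved in Appendix A.

**Proposition 1** (Dominating points). *For almost every $b_i\in\mathcal S$ there is a matrix $E_i\in\mathbb R^{n\times M}$ with orthonormal columns such that, for all $x\in\mathcal S^N$,*
$$
E_i^T(x_i-b_i)=0\ \Longrightarrow\ \Phi(b_i,x_{-i})\le\Phi(x).
$$
*Such points and their matrices can be determined from $F$ and $f_i$ alone.*

We use the parameters
$$
d=NM,\qquad J=\lceil\log_2(2N/\varepsilon)\rceil,\qquad r=\frac{\varepsilon}{16L},\qquad t=2d+2+\Big\lceil8d\ln\frac{4N\sqrt d}{r}\Big\rceil,
$$
$$
m=t+N,\qquad \Lambda=1+200(d+1)^2(10J+1),\qquad R=2(1+\Lambda)m .
$$
We also set $\delta=\min\{\rho,1/(10n_0)\}$, where $n_0$ bounds the number of tests in Algorithm 1. This bound does not depend on $\delta$. Note that $\delta\le\varepsilon/128$ and $r\le\rho$.

A *frame* consists of points $p^1,\dots,p^t\in\Omega_\rho$ and compact convex sets $\mathcal C_i\subseteq\mathcal S_\rho$. Its *base* is $b=p^1$, and we require $b_i\in\mathcal C_i$. Its *hull* $\mathcal H$ is the convex hull of the $p^j$ and of all points $(q,b_{-i})$ with $q\in\mathcal C_i$. The frame *captures* $x^\star$ if
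$$
x^\star=(1+\Lambda)q^\star-\Lambda p^\star\quad\text{for some } q^\star\in\prod_i\mathcal C_i,\ \ p^\star\in\operatorname{conv}\{p^1,\dots,p^t\}. \tag{4}
$$
Fix a public target value $\ell$. The frame is *$\Delta$-valid* if it captures $x^\star$ and $\Phi\le\ell+\Delta$ on $\mathcal H$. Each stage of the algorithm aims to turn a $\Delta$-valid frame into a $\Delta/2$-valid one.

### C. Steps of the Algorithm

**1) Test of a point $y$ at level $\lambda$:** If some $y_i\notin\mathcal S_{3\rho}$, the first such agent says so. The test then returns the vector $g$ whose block $i$ is the outward unit normal of a violated facet of $\mathcal S_{3\rho}$, and whose other blocks are zero. Otherwise the agents estimate $\Phi(y)$ to within $\delta$, and *accept* $y$ if the estimate is at most $\lambda+3\delta$. If they do not accept, the test returns a finite-difference gradient $g$ at a random nearby point, as specified in Appendix B.

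**2) Weight updates:** A *run* on a frame maintains $N+1$ probability distributions.

- A public distribution on weight vectors $\alpha$ in the probability simplex of $\mathbb R^t$ starts uniform.
- Agent $i$ has a private distribution on $\mathcal C_i$. It starts as the average, over $j=0,\dots,n$, of the uniform distributions on the sets
$$\mathcal D_{ij}=\mathcal C_i\cap\operatorname{conv}\{v_j,p_i^1,\dots,p_i^t\}.$$
Each of these sets is nonempty and has dimension at most $t$.

Let $\bar\alpha$ and $\bar q_i$ be the current means, and put
$$
\bar p=\sum_j\bar\alpha_jp^j,\qquad \bar x=(1+\Lambda)\bar q-\Lambda\bar p .
$$
The $m$ points $p^j$ and $(\bar q_i,b_{-i})$ are the *anchors*, and $o$ is their average. Define
$$\sigma(g)=\max_{a\in\mathcal H}g^T(a-o).$$
This is the largest of $m$ numbers, one for each $p^j$ and one for each $\mathcal C_i$. All of them can be estimated from $O(Nt)$ announcements.

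A run with *tolerance* $\zeta\le1$ uses $\eta=\zeta/(3R(N+1)^3)$ and makes at most $T(\zeta)$ updates. Here $T(\zeta)$ is the least $T$ with
$$
3R(N+1)\big(1+\ln(n+1)+t\ln(T+1)\big)\le\eta\zeta T. \tag{5}
$$
An *update* is given by a vector $g$ and a public number $s>0$ with $s\ge\sigma(g)$. The agents form public estimates $\gamma_j$ of $g^Tp^j$ to within $\zeta s/(6\Lambda)$. The distributions are then multiplied by $1+\eta u_0$ and $1+\eta u_i$, respectively, where
$$
u_0(\alpha)=\frac{\Lambda}{Rs}\sum_j(\alpha_j-\bar\alpha_j)\gamma_j,\qquad u_i(q)=\frac{1+\Lambda}{Rs}\,g_i^T(\bar q_i-q). \tag{6}
$$
A *$\theta$-probe* tests $y=(1-\theta)\bar x+\theta o$ at level $\ell+\theta\Delta$. If the test returns $g$, the agents update with $g$ and some $s\in[\sigma(g)+\delta/2,\ \sigma(g)+\delta]$.

**3) Search along $h$ from $b'$:** This step is called during a run, for a vector $h$ with $\sigma(h)\le100$. Put $A=100(N+1)m$ and $\theta'=1/(4(1+\Lambda)(N+1)A)$. The agents start a separate run, with tolerance $\theta'/2$, on the frame with the same points and the smaller sets
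$$
\mathcal C_i'=\{q\in\mathcal C_i:\ h_i^T(q-\bar q_i)\ge-100Nm\}.
$$
Write $\bar x'$ and $o'$ for the quantities of this run. In each iteration the agents estimate $h^T(\bar x'-b')$ to within $1/4$. If the estimate is at most $7/2$, they update with $(-h,A)$. Otherwise they make a $\theta'$-probe. The search returns the first accepted point, and returns nothing if the run ends first.

**4) Recentering:** This step is called when a $\theta$-probe with $\theta=1/32$ accepts a point $y$. Let $b^0=(1-\theta)y+\theta o$. The agents choose dominating points $b_i'$ with $\|b'-b^0\|\le r/2$. Let $E=\operatorname{diag}(E_1,\dots,E_N)$, which has $d$ orthonormal columns.

They start a list $\mathcal W$ with the vectors $0$, $b'-\bar x$, and $\pm(r/2)u$ for each column $u$ of $E$. For each listed $w$ they announce $\hat w$ with $\|\hat w-E^Tw\|_1\le r/2$. This defines the public polytope
$$
\Pi=\{\mu\in\mathbb R^d:\ \|\mu\|_\infty\le2/r,\ \ \mu^T\hat w\le2\text{ for all }w\in\mathcal W\}.
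$$
Let $\bar\mu$ be its centroid, and let $\mu_0,\dots,\mu_d$ span a simplex of maximum volume in $\Pi$. Put
$$\nu_j=\frac{d\bar\mu+\mu_j}{d+1},\qquad h^j=E\nu_j .$$
For $j=0,\dots,d$, the agents look for a new vector $w$ as follows.

- They estimate to within $1$ the $m$ numbers whose maximum is $\sigma(h^j)$. If some estimate is at least $97$, they take $w=\theta(a-o)$, where $a\in\mathcal H$ attains that number.
- Otherwise $\sigma(h^j)\le100$, and they search along $h^j$ from $b'$. If the search returns $y'$, they take $w=y'-b'$.

As soon as a vector is found, it is appended to $\mathcal W$, the polytope is recomputed, and the pass over $j$ restarts.

When a whole pass finds nothing, the agents store a new frame with base $b'$. Its points are $b'+w$ for $w\in\mathcal W$, repeated as needed. Agent $i$ obtains an estimate $\hat y_i$ of $\sum_{k\ne i}f_k(b'_k)$ to within $\Delta/8$ in the maximum norm. Its new set is
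$$
\mathcal C_i^{\rm new}=\overline{\operatorname{conv}}\Big(\{b_i'\}\cup\{q\in\mathcal S_\rho:\ F(f_i(q)+\hat y_i)\le\ell+3\Delta/8\}\Big). \tag{7}
$$
Finally, the run on the old frame is updated with $g=\frac1{d+1}\sum_jh^j$ and $s=100$.

> **Algorithm 1** (for a target value $\ell$)
>
> 1. **Given** the frame in which every $p^j$ is the barycenter of $\mathcal S^N$ and every $\mathcal C_i=\mathcal S_\rho$. Set $\Delta=2N$.
> 2. **Repeat** $J$ times:
>    - Start a run with tolerance $1/64$ on the current frame.
>    - Make $T(1/64)$ probes with $\theta=1/32$. After each accepted probe, perform Step 4.
>    - Agent 1 picks one of the frames stored in this stage uniformly at random and announces its index. It becomes the current frame. If none was stored, keep the old frame.
>    - Halve $\Delta$.
> 3. **Output** the base of the current frame.

## IV. Convergence Analysis

### A. Assumptions

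Time is slotted. In each slot every agent sends one bit, the same to all of its current out-neighbors in a directed graph that may change over time.

**Assumption 1.** The union of the graphs of any $Q$ consecutive slots is strongly connected.

**Assumption 2.** Every agent knows $F$, its own index, and $N,M,P,C,Q,\varepsilon$.

Assumption 1 is the connectivity condition of [1]. Knowledge of $F$ and $N$ is also used there, while knowledge of the index, $C$ and $Q$ is additional. Agents may use private random numbers and unlimited local computation.

### B. Main Results

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let Assumptions 1 and 2 hold, let $0<\beta\le1/2$, and put*
$$V=N(M+P)\ln(4NC/\varepsilon).$$
*Then the agents can compute an $\varepsilon$-solution of (1), with probability at least $1-\beta$, in at most $Q\,V^c\ln(1/\beta)$ slots.*

For a fixed confidence level, a budget of $k$ slots thus gives an error that decays like $\exp(-c'k^{1/c})$, where $c'>0$ does not depend on $K$. Our crude count gives a polynomial of degree about $50$.

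Exact feasibility is available under a Slater condition. Suppose the agents know $\gamma\in(0,1]$ such that $\sum_ig_i\preceq-\gamma\mathbf 1$ somewhere. Add $\varepsilon'/N$ to every $g_{ip}$, where $\varepsilon'=\varepsilon\gamma/(4NC^2)$. By convexity this raises $F^\star$ by at most $\varepsilon/2$. An $\varepsilon'$-solution of the new problem is then feasible and $\varepsilon$-optimal for (1).

**Theorem 2.** *Let $C=1$ and $\varepsilon\le1/6$. Consider algorithms that return an $\varepsilon$-solution with probability at least $2/3$ on every instance.*

*(a) Under Assumptions 1 and 2, the worst-case number of slots is at least*
$$Q\max\Big\{N-1,\ (M+\lfloor P/2\rfloor)\log_2\frac1{3\varepsilon}-1\Big\}.$$

*(b) If $F$ is known only to agent 2, then $\Omega(\varepsilon^{-1/2})$ slots are needed, even for $N=2$, $M=3$, $P=0$ and $Q=1$.*

Part (a) shows that Theorem 1 is optimal up to the degree of the polynomial. In part (b), the cost is still convex, and it can still be evaluated to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ bits. What agent 1 loses is the ability to form the slice (7).

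### C. Proof of Theorem 1

The vectors $a-o$, taken over the anchors $a$, sum to zero. Hence each anchor satisfies $g^T(a-o)\ge-(m-1)\sigma(g)$, and so
$$
g^T(y-a)\le m\,\sigma(g)\quad\text{for all } y\in\mathcal H\text{ and all }a\text{ in the convex hull of the anchors}. \tag{8}
$$
Define the *gain* of an update $(g,s)$ as $G=g^T(\bar x-x^\star)/s$. The first two lemmas are proved in Appendices B and C.

**Lemma 1.** *If the test accepts $y$ at level $\lambda$, then $y\in\Omega_{3\rho}$ and $\Phi(y)\le\lambda+4\delta$. Except with probability $\delta$, a returned vector $g$ satisfies $g^T(y'-y)\le-\delta$ for all $y'\in\Omega_{4\rho}$ with $\Phi(y')\le\lambda$.*

In the exceptional event we say that the test *errs*.

**Lemma 2.** *The updates (6) preserve probability distributions. If the frame captures $x^\star$, then in any run of $T(\zeta)$ updates the average of $\min\{G,R\}$ is at most $\zeta$.*

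In Lemmas 3–6 we suppose that $\Phi(x^\star)\le\ell$, that the current frame is $\Delta$-valid with $\Delta\ge\varepsilon$, and that no test errs.

**Lemma 3.** *Let $\theta\le1/32$. A $\theta$-probe either accepts a point $y\in\Omega_{3\rho}$ with $\Phi(y)\le\ell+\Delta/16$, or makes an update with gain at least $\theta$.*

*Proof:* The first alternative follows from Lemma 1 and $4\delta\le\Delta/32$. Suppose that $g$ is returned, and let $a\in\mathcal H$ attain $\sigma(g)$. The point $y'=(1-\theta)x^\star+\theta a$ lies in $\Omega_{4\rho}$ and has $\Phi(y')\le\ell+\theta\Delta$. By Lemma 1,
$$(1-\theta)g^T(x^\star-\bar x)+\theta\sigma(g)\le-\delta .$$
Therefore $g^T(\bar x-x^\star)\ge\theta\sigma(g)+\delta\ge\theta s$. ∎

**Lemma 4.** *A point $y'$ returned by a search along $h$ from $b'$ lies in $\Omega_{3\rho}$ and satisfies $\Phi(y')\le\ell+\Delta/16$ and $h^T(y'-b')\ge3$. If the search returns nothing, then $h^T(x^\star-\bar x)<0$ or $h^T(x^\star-b')<4$.*

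*Proof:* By (8), $b_i\in\mathcal C_i'$, so the smaller sets define a frame. On its hull, $h^T(\cdot-o)$ lies between $-100Nm-100(m-1)$ and $100$. Thus $h$ varies by at most $A$ there, and the update $(-h,A)$ is allowed.

Let $\bar q'$ and $\bar p'$ belong to the separate run. Then
$$
\bar x'-o'=(1+\Lambda)\sum_i\big((\bar q_i',b_{-i})-b\big)-\Lambda(\bar p'-b)+(b-o'),
$$
so $\theta'|h^T(\bar x'-o')|\le\theta'(1+\Lambda)(N+1)A=1/4$. A probe is made only if $h^T(\bar x'-b')\ge13/4$. Together with Lemma 1, this proves the first claim.

Now suppose that $h^T(x^\star-\bar x)\ge0$ and $h^T(x^\star-b')\ge4$. By (4) and (8),
$$
(1+\Lambda)\sum_ih_i^T(q_i^\star-\bar q_i)\ge\Lambda h^T(p^\star-\bar p)\ge-100m\Lambda .
$$
Each term of the sum is at most $100m$ by (8), so each is at least $-100Nm$. Hence the smaller frame captures $x^\star$ and is $\Delta$-valid.

An update $(-h,A)$ is made only if $h^T(\bar x'-b')\le15/4$, so its gain is at least $1/(4A)\ge\theta'$. By Lemma 3, the other updates also have gain at least $\theta'$. A full run of such updates contradicts Lemma 2. So a point is returned. ∎

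The next lemma is the core of the proof. It says that a recentering step can fail only by producing a large gain.

**Lemma 5.** *Step 4 ends with $|\mathcal W|\le t$. Its final update has gain $G\ge-7/100$. If the stored frame is not $\Delta/2$-valid, then $G\ge10J$.*

*Proof:* We first show that $b'+w$ lies in the convex set
$$\mathcal L=\{x\in\Omega_\rho:\ \Phi(x)\le\ell+\Delta/4\}$$
for every listed $w$. For $a\in\mathcal H$, the point $b^0+\theta(a-o)=(1-\theta)y+\theta a$ has value at most $\ell+3\Delta/32$. Since $b^0-o=(1-\theta)^2(\bar x-o)$, we also have
$$
2b^0-\bar x=(1-\kappa)b^0+\kappa o,\qquad\kappa=(1-\theta)^{-2}-1\le3/32,
$$
and this point has value at most $\ell+3\Delta/16$. All these points lie in $\Omega_{2\rho}$. As $r\le\rho$ and $Lr\le\Delta/16$, their $r$-neighborhoods lie in $\mathcal L$. This covers every listed vector except those from a search, which Lemma 4 covers.

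Next we bound the length of the list. For $\|\mu\|_\infty\le2/r$ we have $|\mu^T\hat w-\mu^TE^Tw|\le1$. Using the vectors $\pm(r/2)u$ for the first inclusion, we get
$$
\{\mu:\mu^TE^Tw\le1\ \ \forall w\in\mathcal W\}\ \subseteq\ \Pi\ \subseteq\ \{\mu:\mu^TE^Tw\le3\ \ \forall w\in\mathcal W\}. \tag{9}
$$
Since $\|w\|\le2N$, the polytope $\Pi$ always contains the ball of radius $1/(2N)$ about $0$. Its volume therefore lies between $(N\sqrt d)^{-d}$ and $(4/r)^d$.

A vector found at index $j$ satisfies $(h^j)^Tw\ge3$, and so $\nu_j^T\hat w\ge2$. The set $(d\Pi+\mu_j)/(d+1)\subseteq\Pi$ has centroid $\nu_j$ and at least $1/e$ of the volume of $\Pi$. By Fact 1, the new constraint removes at least a fraction $e^{-2}>1/8$ of the volume of $\Pi$. Hence at most $8d\ln(4N\sqrt d/r)$ vectors are appended, and $|\mathcal W|\le t$.

Consider the last pass. All $\sigma(h^j)\le100$, so $\sigma(g)\le100$ and the final update is allowed. Put $z=E^T(x^\star-\bar x)$. By (9), $(h^j)^T(b'-\bar x)\le3$. Either alternative of Lemma 4 then gives $\nu_j^Tz\le7$. Thus
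$$
\tau_j\triangleq7-\nu_j^Tz\ge0,\qquad\sum_j\tau_j=(d+1)(7+100G),
$$
and in particular $G\ge-7/100$.

Every point of $\Pi$ has barycentric coordinates in $[-1,1]$ with respect to $\mu_0,\dots,\mu_d$. Otherwise, exchanging it for a vertex would enlarge the simplex. Apply this to $\mu\in\Pi$ and to $0\in\Pi$, and subtract. We obtain $\mu=\sum_jc_j\mu_j=(d+1)\sum_jc_j\nu_j$, with $\sum_jc_j=0$ and $|c_j|\le2$. Hence
$$
|\mu^Tz|=(d+1)\Big|\sum_jc_j\tau_j\Big|\le2(d+1)^2(7+100G)\quad\text{for all }\mu\in\Pi. \tag{10}
$$

Suppose that $-E^T(x^\star-b')/\Lambda\notin\operatorname{conv}(E^T\mathcal W)$. This hull has $0$ in its interior. So there is a $\mu$ with $\mu^TE^Tw\le1$ on $\mathcal W$ and $-\mu^TE^T(x^\star-b')>\Lambda$. By (9), $\mu\in\Pi$. Since $b'-\bar x\in\mathcal W$, we get $-\mu^Tz>\Lambda-1$. Now (10) and the definition of $\Lambda$ give $G\ge10J$.

In the remaining case, $E^T(x^\star-b'+\Lambda\bar w)=0$ for some $\bar w\in\operatorname{conv}\mathcal W$. We show that the stored frame is then $\Delta/2$-valid. Put
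$$p=b'+\bar w,\qquad q=\frac{x^\star+\Lambda p}{1+\Lambda}.$$
Then $q\in\mathcal L$, and $E_k^T(q_k-b'_k)=0$ for every $k$. Applying Proposition 1 to the blocks $k\ne i$, one at a time, gives
$$\Phi(q_i,b'_{-i})\le\Phi(q)\le\ell+\Delta/4 .$$
By (7), $q_i\in\mathcal C_i^{\rm new}$, so the stored frame captures $x^\star$. By (7), convexity and continuity on $\Omega_\rho$, we also have $\Phi(\cdot,b'_{-i})\le\ell+\Delta/2$ on $\mathcal C_i^{\rm new}$. The same bound therefore holds on the new hull. ∎

**Lemma 6.** *A stage stores at least one frame, and at most a fraction $1/(10J)$ of the stored frames fail to be $\Delta/2$-valid.*

*Proof:* Let the stage have $k_0$ rejected probes, $k_1$ valid stored frames and $k_2$ invalid ones. Since $R\ge10J$, Lemmas 2, 3 and 5 give
$$
\frac{k_0}{32}-\frac{7k_1}{100}+10Jk_2\le\frac{k_0+k_1+k_2}{64}.
$$
Hence $k_0/64+9Jk_2\le0.09\,k_1$, which implies both claims. ∎

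We now complete the proof of Theorem 1.

*Correctness.* Suppose $\Phi(x^\star)\le\ell$. The initial frame is $2N$-valid, and every stage has $\Delta\ge\varepsilon$. The probability that some test errs is at most $1/10$. By Lemma 6, the probability that an invalid frame is picked before any test has erred is at most $1/10$. So with probability at least $4/5$, Algorithm 1 outputs a point of value at most $\ell+\varepsilon$.

The agents find $\ell$ by bisection. One evaluation of $\Phi$ gives an interval of length $O(N)$ that contains all its values, and they keep the evaluated point. At each midpoint $\ell$ they execute Algorithm 1 $O(\ln(J/\beta))$ times and estimate the value of each output to within $\varepsilon$. If some estimate is at most $\ell+2\varepsilon$, they keep that output and move the right end to $\ell$. Otherwise they move the left end to $\ell$.

After $O(J)$ steps the interval has length at most $\varepsilon$. With probability at least $1-\beta$, its left end never exceeds $\Phi(x^\star)$. By (3), the kept point then has value at most $\Phi(x^\star)+4\varepsilon\le F^\star+7\varepsilon$.

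*Communication.* The arguments showing that all updates are allowed, that all frame points lie in $\Omega_\rho$, and that $|\mathcal W|\le t$ do not use validity or the correctness of tests. The following count therefore holds in every execution.

The quantities $d$, $J$, $\ln n$ and $\ln(1/r)$ are $O(V)$, and $t,m,\Lambda$ are $O(V^2)$. Thus $R=O(V^4)$ and $1/\theta'=O(V^6)$. Ignoring logarithmic factors, (5) gives $T(\zeta)=O(V^{14}\zeta^{-2})$. Algorithm 1 has
$$O\big(J\cdot T(1/64)\cdot td\cdot T(\theta'/2)\big)$$
iterations, which is $O(V^{44})$ up to logarithmic factors. Each iteration announces $O(Nt)$ numbers. Their magnitudes and inverse precisions are $e^{O(V)}$, so each takes $O(V)$ bits. Including the bisection, $O(V^{50}\ln(1/\beta))$ bits are announced.

The order of speakers is public. To announce a bit, the speaker starts with that bit and the others with $0$. In each slot every agent sends the largest bit it has seen. By Assumption 1, all agents hold the speaker's bit after $(N-1)Q$ slots. Since $V\ge2$, constant factors can be absorbed into the exponent $c$. ∎

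### D. Proof of Theorem 2

(a) Let $K=M+\lfloor P/2\rfloor$ and $\mathcal X_N=[0,1]^K$. Agent 1 holds a vector $u$, drawn uniformly from the grid of spacing $3\varepsilon$ in $[0,1]^K$. Its maps are constant, and the maps of agents $2,\dots,N-1$ are zero.

Take $F=\|\cdot\|_\infty$, applied to the first $M$ coordinates of $x_N-u$. Use two constraints to force each remaining coordinate of $x_N-u$ to zero. An $\varepsilon$-solution has $\|x_N-u\|_\infty\le\varepsilon$, and so it determines $u$.

Let the directed ring $1\to2\to\dots\to N\to1$ be present in every $Q$th slot, with no edges otherwise. No information about $u$ reaches agent $N$ in fewer than $N-1$ such slots. After $k$ such slots it has received $k$ bits, so it succeeds with probability at most $2^k(3\varepsilon)^K$. Both bounds follow.

(b) Let $I_1\neq\emptyset$ and $I_2$ be as in Fact 2, with $n\ge2$. Let $\mathcal X_1$ be the set of probability vectors in $\mathbb R^n$ supported on $I_1$. For $x\in\mathcal X_1$, let $x_{(1)}\ge x_{(2)}$ be its two largest entries, and let $j(x)$ be an index of the largest. Let $\mathcal X_2$ be a single point with $f_2=0$, and define
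$$
f_1(x)=\Big(x_{(2)},\ x_{(1)}-x_{(2)},\ (x_{(1)}-x_{(2)})\frac{j(x)}n\Big),
$$
$$
F(y)=\frac1{3n}\Big(y_1+\min\Big\{y_2,\ \min_{j\in I_2}|ny_3-jy_2|\Big\}\Big).
$$
Condition (2) holds with $C=1$. The number $3nF(f_1(x))$ equals $x_{(2)}$ if $j(x)\in I_2$, and $x_{(1)}$ otherwise. Since $j(x)\in I_1$ and $|I_1\cap I_2|\le1$,
$$
\bar F(x)=\frac1{3n}\max_{j\notin I_1\cap I_2}x_j ,
$$
which is convex.

Take $n$ maximal with $3n^2\varepsilon<1$, which is possible for all small $\varepsilon$. If $I_1\cap I_2=\{j^\star\}$, then $F^\star=0$. An $\varepsilon$-solution then has $x_j<1/n$ for all $j\ne j^\star$, so $j(x)=j^\star$. If the sets are disjoint, then $j(x)\notin I_2$. Thus sending $j(x)$ to agent 2 decides disjointness with $O(\log n)$ further bits. By Fact 2, the algorithm uses $\Omega(n)=\Omega(\varepsilon^{-1/2})$ slots. ∎

## V. Conclusions

The coupled problem of [1] can be solved with communication polylogarithmic in $1/\varepsilon$ and independent of the local dimension. This requires only convexity of the composite cost and the constraints, bounded local maps, and a Lipschitz outer function known to all agents. Without that shared knowledge, the nonsmooth problem needs exponentially more bits.

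Three questions remain open: the true degree of the polynomial, whether randomization is necessary, and whether such a bound is compatible with polynomial local computation.

## Appendix A: Proof of Proposition 1

For $y\in\mathbb R^M$ put $\psi_y=F(f_i(\cdot)+y)$. Let $Y$ be the set of $y$ for which $\psi_y$ is convex on $\mathcal S$, and let $Y_0$ be a countable dense subset of $Y$. Convex functions are differentiable almost everywhere. So at almost every interior point $b_i$, all $\psi_y$ with $y\in Y_0$ are differentiable.

We claim that their gradients at $b_i$ span at most $M$ dimensions. Otherwise some map $H=(\psi_{y_0},\dots,\psi_{y_M})$ has a surjective derivative at $b_i$. Restrict $H$ to a suitable $(M+1)$-dimensional affine subspace through $b_i$. In suitable coordinates it is continuous near $0$ and satisfies $H(u)=H(0)+u+o(\|u\|)$.

For small $\tau$ and $\|v\|\le\tau/2$, the map $u\mapsto u+v-H(u)+H(0)$ sends the $\tau$-ball into itself. Brouwer's theorem gives $u$ with $H(u)=H(0)+v$, so the image of $H$ contains a ball. But this image lies in the image of the Lipschitz map $z\mapsto(F(z+y_0),\dots,F(z+y_M))$ from $\mathbb R^M$ to $\mathbb R^{M+1}$, which has measure zero. This proves the claim.

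Since $n\ge M$, we can choose $E_i$ so that its range contains all these gradients. If $E_i^T(x_i-b_i)=0$, the gradient inequality gives $\psi_y(x_i)\ge\psi_y(b_i)$ for all $y\in Y_0$. By continuity of $F$, this extends to all $y\in Y$. Finally, $\sum_{k\ne i}f_k(x_k)\in Y$ because $\Phi$ is convex. ∎

## Appendix B: Proof of Lemma 1

The claim about accepted points is immediate. If $g$ is a facet normal, the inequality holds with $-\rho\le-\delta$ on the right, because the parallel facet of $\mathcal S_{4\rho}$ lies $\rho$ further inside.

In the remaining case, $y\in\Omega_{3\rho}$ and $\Phi(y)>\lambda+2\delta$. Put $n'=Nn$, $\tau=\delta/(4Ln')$ and $\tau'=\tau\delta^2/(4Ln')$. The agents draw $x$ uniformly from $y+[-\tau,\tau]^{n'}$, each drawing its own block. For the coordinate vectors $e_j$, let
$$
D_j^+=\frac{\Phi(x+\tau'e_j)-\Phi(x)}{\tau'},\qquad D_j^-=\frac{\Phi(x)-\Phi(x-\tau'e_j)}{\tau'}.
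$$
All points involved lie in $\Omega_\rho$, so $|D_j^\pm|\le L$. The agents announce $f_i(x_i)$ to within $\tau'\delta/(8Nn')$. Using $F$, each then computes its block of a vector $g$ with $\|g-D^+\|_1\le\delta/4$.

Any subgradient $\xi$ at $x$ satisfies $D_j^-\le\xi_j\le D_j^+$. As a function of $x$, $D_j^-$ is $D_j^+$ shifted by $\tau'e_j$. Hence $\mathbb E(D_j^+-D_j^-)\le L\tau'/\tau$, and these bounds sum to $\delta^2/4$. By Markov's inequality, $\|D^+-\xi\|_1\le\delta/4$ except with probability $\delta$.

In that case, since $\|y'-y\|_\infty\le1$ and $\|x-y\|\le\delta/(4L)$,
$$
\Phi(y')\ge\Phi(y)+\xi^T(y'-y)-2L\|x-y\|\ge\Phi(y)+g^T(y'-y)-\delta .
$$
With $\Phi(y')\le\lambda<\Phi(y)-2\delta$, this gives $g^T(y'-y)\le-\delta$. ∎

## Appendix C: Proof of Lemma 2

Each function in (6) is affine and has mean zero under the current distribution. By (8), $u_i\ge-1/2$ for $i\ge1$. The same holds for $u_0$ up to a rounding error of at most $\zeta/(3R)$. So all $u_i\ge-1$, and the updates preserve probability distributions.

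Now assume (4), and write $p^\star=\sum_j\alpha_j^\star p^j$. By (3) and (4), $q_i^\star\in\mathcal D_{ij}$ for some $j$. Let $T=T(\zeta)$, and let $W_i$ be the product of the $T$ factors applied to distribution $i$. Its integral under the initial distribution is $1$.

Shrink $\mathcal D_{ij}$ toward $q_i^\star$ by the factor $1/(T+1)$. The resulting set has initial mass at least $(n+1)^{-1}(T+1)^{-t}$. The factors are affine and nonnegative on $\mathcal D_{ij}$, so on the shrunken set
$$W_i\ge\Big(1-\frac1{T+1}\Big)^TW_i(q_i^\star)\ge W_i(q_i^\star)/e .$$
Therefore
$$
\ln W_i(q_i^\star)\le1+\ln(n+1)+t\ln(T+1). \tag{11}
$$
The same argument gives this bound for $W_0(\alpha^\star)$.

For one update, write $u_0^\star=u_0(\alpha^\star)$, $u_i^\star=u_i(q_i^\star)$ and $U=\sum_{i=0}^Nu_i^\star$. By (4) and (6), $|RU-G|\le\zeta/3$. If $U>1$, decrease the $u_i^\star$, keeping each at least $-1$, until their sum is $1$. In either case the resulting numbers lie in $[-1,N+1]$. Since $\ln(1+a)$ is increasing and is at least $a-a^2$ for $a\ge-1/2$,
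$$
\sum_{i=0}^N\ln(1+\eta u_i^\star)\ge\eta\min\{U,1\}-\eta^2(N+1)^3 .
$$
Sum this over the run, and use (11), (5) and the definition of $\eta$. The average of $\min\{RU,R\}$ is at most $2\zeta/3$, so the average of $\min\{G,R\}$ is at most $\zeta$. ∎
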